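\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remarks}{Remarks}[section]
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\DeclareMathOperator{\tr}{tr}

\title{Minimum Sync Word Energy for Diffuse Multipath Channels with Non-Increasing Delay Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study frame synchronization over a multipath channel, for a sync word sent at a time that is uniform over $A$ slots. The channel is constant over the frame and its realization is unknown at both ends. Its taps are independent, have non-increasing mean powers, and are Rayleigh, except that the first may be a line of sight. Let $G(x)$ be the mean power in the first $x$ taps. We show that the least energy with which any sync word can be located to within $\Delta\le A/32$ slots, at an error probability $\epsilon\le 1/4$, equals $\int_\Delta^A dx/(xG(x))$ up to factors that depend only on $\epsilon$. The integral is the exact threshold for vanishing error when the finest time scales, and the scales at which one fading tap carries a fixed share of $G$, contribute negligibly to it. For a line of sight with a fixed share $\kappa$ of the power and a flat diffuse spread of $L\le A$ taps, $L\to\infty$, the AWGN rule $E>\log A$ for exact synchronization becomes $E>\log(A/L)+\kappa^{-1}\log L$. For line-of-sight channels with weak diffuse taps whose profile converges on the logarithmic time scale, we also determine the trade-off between the length and the energy of the word.
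\end{abstract}

\section{Introduction}
A receiver that waits for a sporadic transmission must first find out when it began. The transmitter helps by sending a known sync word \cite{Massey}. For a sensor that wakes up rarely and has little to say, this word can take a large part of the energy spent on a packet.

On the additive white Gaussian noise (AWGN) channel the cost is known. If the starting time is uniform over $A$ slots, the energy $E$ of the word, in units of the noise level, must exceed $\log A$, and this is enough \cite{CTW,SJR}. Sundaram, Jalihal and Ramaiyan \cite{SJR} observed that the length of the word is immaterial, so that even one strong symbol will do. They left open the corresponding trade-off for wireless channel models.

We answer this question for the tapped-delay-line model with independent Gaussian scattering, an optional line of sight, and a non-increasing power delay profile. If $G(x)$ is the mean power that arrives within $x$ slots of the first path, the energy needed to reach an accuracy of $\Delta$ slots is governed by
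\begin{equation}
\Sigma=\int_\Delta^A\frac{dx}{x\,G(x)} . \label{eq:sigma}
\end{equation}
In words, a nat of timing information at the time scale $x$ costs $1/G(x)$, and the costs of different scales add. Theorem~\ref{thm:main} proves this up to constant factors for every such profile, and with the exact constant under an explicit condition. The lower bound holds for all words, of any length, and all receivers. The upper bound uses an explicit word made of impulse trains and a sequential decoder. Theorem~\ref{thm:length} then shows what is lost when the word is short.

\subsubsection*{Related Literature}
Chandar, Tchamkerten and Wornell \cite{CTW} found the synchronization threshold of a discrete memoryless channel. Chandar, Tchamkerten and Tse \cite{CTT} showed that, with free idling, a nat of timing uncertainty on such a channel costs as much as a nat of data. The works \cite{SJR,SJRfading} let the channel vary with $A$, and \cite{SJRfading} includes flat fading. None of these models has a delay spread.

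For data, multipath does not raise the minimum energy per bit, provided that the signals are suitably peaky \cite{Kennedy,TT}; signals that are spread evenly do poorly \cite{TT,MG}. Porrat and Mitra \cite{PM} showed that the synchronization of impulsive signals can break down in wideband multipath. Zwecher and Porrat \cite{ZP} studied the energy needed to learn a sparse multipath channel. The ranging literature has Cram\'er--Rao and Ziv--Zakai bounds for a given waveform in multipath \cite{Dardari,Witrisal}, and designs that optimize such a bound numerically \cite{GH}. We know of no earlier result that gives the minimum synchronization energy over all waveforms as a function of the delay profile.

Several of our tools are classical. Acquisition in stages goes back at least to \cite{Stiffler}, diversity over a few tones is treated in \cite{Kennedy}, and stopping at the first threshold crossing is standard in ranging \cite{Dardari}. The determinant identity in Lemma~\ref{lem:psi} is the prediction-error factorization \cite{GS}. The main new step is to use it to divide the energy of an arbitrary word among time scales.

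\section{System Set-up}
\label{sec:setup}
A sync word is a sequence $\mathbf s=(s_0,\dots,s_{N-1})$ of complex numbers, extended by zeros. Its energy is $E=\sum_n|s_n|^2$. It is sent at a time $v$ that is uniform on $\{1,\dots,A\}$, and the receiver observes
\begin{equation}
Y_t=\sum_{k=0}^{L-1}h_k\,s_{t-v-k}+Z_t,\qquad t\ge1 .
\end{equation}
The $Z_t$ are i.i.d.\ $\CN(0,1)$. This corresponds to $2\sigma^2=1$ in the notation of \cite{SJR}. Logarithms are natural.

The taps $h_k$ are independent of each other, of $v$ and of the noise. Their mean powers $g_k=\Ex|h_k|^2$ satisfy
\[
g_0\ge g_1\ge\cdots,\qquad g_0>0,\qquad \textstyle\sum_k g_k\le1,
\]
with $g_k=0$ for $k\ge L$. The number of taps $L$ is finite but arbitrary. For $k\ge1$, $h_k\sim\CN(0,g_k)$. For the first tap we allow two cases.
\begin{enumerate}
\item \textit{Rayleigh:} $h_0\sim\CN(0,g_0)$.
\item \textit{Line of sight:} $|h_0|^2=g_0$, and the phase has any distribution.
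\end{enumerate}
Let $g_*$ be the largest mean power of a fading tap, that is, $g_0$ in the first case and $g_1$ in the second. Both ends know the profile, but neither is given the taps.

For real $x>0$, define $G(x)=\sum_{0\le k<x}g_k$. Since the profile is non-increasing, integers $1\le a\le b$ satisfy
\begin{equation}
g_a\le G(a)/a,\qquad G(b)\le (b/a)\,G(a). \label{eq:concave}
\end{equation}

The receiver must return an estimate with $|\hat v-v|<\Delta$, where $\Delta\ge1$ is an integer. Anything else is an error. Exact synchronization is the case $\Delta=1$. We assume throughout that $A\ge32\Delta$. A decoder is \emph{sequential} if the decision $\hat v=t$ depends only on $Y_1,\dots,Y_{t+N-1}$. Our lower bounds hold for all decoders, and our upper bounds use sequential ones.

\begin{definition}
$E^*(\epsilon)$ is the infimum of the energies of the words that can be located with error probability at most $\epsilon$. Now let the profile and $\Delta$ depend on $A$. A sequence $T_A$ is the \emph{energy threshold} if some words of energy $(1+o(1))T_A$ have vanishing error probability, and all words with vanishing error probability have $\liminf E/T_A\ge1$.
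\end{definition}

\section{Motivation}
Suppose that a line of sight carries a share $\kappa$ of the power, and that the rest is spread evenly over a very large number $L$ of taps.

A single pulse shows the line of sight at its exact position. Its echoes, however, are spread so thinly that they disappear in the noise. Only the energy $\kappa E$ is of use, which suggests that $E\approx\kappa^{-1}\log A$ is needed.

A few tones that last longer than $L$ slots behave differently. All the echoes fall into a few signal dimensions, so the whole energy is of use. But the echoes now mask the line of sight, and the word is located only to within about $L$ slots.

Sending one signal after the other suggests the cost $\log(A/L)+\kappa^{-1}\log L$. It is not obvious that this is the best possible. A third waveform might use the same energy for both purposes, and on the AWGN channel a single pulse does serve all time scales at once. Section~\ref{sec:general} shows that no waveform improves on the sum to first order, and finds the corresponding sum for every non-increasing profile.

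\section{A General Characterization of the Sync Word Energy}
\label{sec:general}
Along with $\Sigma$ in (\ref{eq:sigma}), define
\begin{equation}
R=\frac1{G(\Delta)}+\int_\Delta^A\frac{g_*\,dx}{x\,G(x)^2}. \label{eq:R}
\end{equation}
The range $\Delta\le x\le2\Delta$ and (\ref{eq:concave}) give $1/G(\Delta)\le3\Sigma$. Also $g_*\le G(x)$, so $R\le4\Sigma$.

\begin{theorem}
\label{thm:main}
Consider any channel of Section~\ref{sec:setup}, and let $A\ge32\Delta$, $0<\epsilon\le1/4$ and $\delta>0$.

(a) We have $E^*(\epsilon)\ge1/(50\,G(\Delta))$ and
\[
E^*(\epsilon)\ge(1-2\epsilon-\delta)\,\Sigma-C_\delta/G(\Delta).
\]

(b) With a sequential decoder, and with the error bound holding for every value of $v$,
\[
E^*(\epsilon)\le(1+\delta)\,\Sigma+C_{\delta,\epsilon}\,R .
\]
The constants depend only on their subscripts.
\end{theorem}

\begin{corollary}
\label{cor:threshold}
Under the same assumptions,
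\[
c\,\Sigma\le E^*(\epsilon)\le C_\epsilon\,\Sigma,
\]
where $c>0$ is absolute. For a sequence of channels with $R/\Sigma\to0$, the energy threshold is $\Sigma$.
\end{corollary}
\begin{IEEEproof}
Take $\delta=1/4$, combine the two bounds in (a), and use $R\le4\Sigma$ in (b). For the last claim, let $\delta$ and $\epsilon$ tend to zero slowly enough.
\end{IEEEproof}

\begin{remarks}
\end{remarks}
\begin{enumerate}
\item The first term of $R$ is, in order, the cost of the finest scale. The second term counts the scales at which one fading tap carries a sizable share of $G(x)$, so that outage matters.
\item For a single line-of-sight path of unit power, $\Sigma=\log(A/\Delta)$ and $R=1$. This recovers the AWGN threshold.
\item Let $\Delta=1$. Take a line of sight with fixed $g_0=\kappa\in(0,1)$ and $L-1$ equal taps of total power $1-\kappa$, where $L\le A$ and $L\to\infty$. Then $R=O(1+L^{-1}\log A)$, and the threshold is
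\begin{equation}
\Sigma=\log\frac AL+\frac1\kappa\log L+O(1). \label{eq:rician}
\end{equation}
So timing can cost more per nat than data, in contrast to the memoryless case \cite{CTT}.
\item Take $L$ equal Rayleigh taps of total power one, with $\Delta\le L\le A$. Then $E^*(\epsilon)$ is of order $\log(A/L)+L/\Delta$. Within the delay spread, the accuracy of every waveform improves at best inversely with the energy. On the AWGN channel it improves exponentially.
\item Let $\Delta=1$, $L=A$ and $g_k\propto1/(k+1)$, with total power one. Then $R=O(\log A)$, and the threshold is $\log A\cdot\log\log A$. The largest single-scale cost, $\max_x\log x/G(x)$, is only of order $\log A$. Here the addition of costs across scales changes even the order of the answer.
\end{enumerate}

\subsection{The Lower Bound}
Fix any word of energy $E$. Let $\bx_k$ be the word delayed by $k$ slots, viewed as a vector indexed by the integers. Every operator below differs from the identity $\bI$ only on finitely many coordinates. For integers $k\ge0$, define
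\begin{equation}
\psi(k)=\bx_0^*\Big(\bI+\sum_{j\ge1}g_{k+j}\,\bx_j\bx_j^*\Big)^{-1}\bx_0 . \label{eq:psi}
\end{equation}
This is the effective energy of the echo at delay $k$ when all later echoes are treated as noise. For real $X$, put $\psi(X)=\psi(\lceil X\rceil)$.

\begin{lemma}
\label{lem:psi}
The function $\psi$ is non-decreasing, with values in $[0,E]$. For every integer $U\ge1$,
\begin{equation}
\log\det\Big(\bI+\sum_{k\ge U}g_k\bx_k\bx_k^*\Big)=\sum_{k\ge U}\log\big(1+g_k\psi(k)\big). \label{eq:det}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The operator inverted in (\ref{eq:psi}) is at least $\bI$. It is non-increasing in $k$ because the profile is. This proves the first claim.

For the second, add the rank-one terms in decreasing order of $k$ and use $\det(\bB+g\bx\bx^*)=(1+g\,\bx^*\bB^{-1}\bx)\det\bB$. At step $k$ the quadratic form equals $\psi(k)$, by shift invariance.
\end{IEEEproof}

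Let $I_W$ be the mutual information between $v$ and the output when $v$ is uniform on $W$ consecutive slots. It does not depend on which slots these are. We bound it in terms of
\[
\Phi(X)=G(X)\,\psi(X)-\sum_{1\le k<X}\log\big(1+g_k\psi(k)\big).
\]

\begin{lemma}
\label{lem:info}
For every $W\ge1$, $I_W\le E\,G(W+1)$. If $0<\theta\le1/8$, $\theta^2X\ge1$ and $W=\lfloor\theta^2X\rfloor$, then
\begin{equation}
I_W\le\Phi(X)+5\theta E\,G(X). \label{eq:info}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Shift time so that $0\le v<W$. Fix an integer $U\ge1$ and put $V=U+W$. As a reference, take the centered Gaussian law $Q$ with covariance
\[
\bB=\bI+\sum_{j\ge0}g_{U+j}\,\bx_j\bx_j^* .
\]
Thus $Q$ contains only the tail of the profile, moved forward to the start of the window.

Given $v$ and $h_0$, the output law $P_{v,h_0}$ is Gaussian with mean $h_0\bx_v$ and covariance $\bB_v=\bI+\sum_{k\ge1}g_k\bx_{v+k}\bx_{v+k}^*$. By convexity of the divergence,
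\[
I_W\le\max_v\ \Ex\, D(P_{v,h_0}\|Q),
\]
where the expectation is over $h_0$. Write $b_j=\bx_j^*\bB^{-1}\bx_j$. The formula for the divergence between complex Gaussian laws gives
\begin{align*}
\Ex\, D(P_{v,h_0}\|Q)={}&\sum_{k\ge0}g_kb_{v+k}-\sum_{j\ge0}g_{U+j}b_j\\
&-\log\det\bB_v+\log\det\bB .
\end{align*}
By (\ref{eq:det}) and shift invariance, the second line equals $-\sum_{1\le k<U}\log(1+g_k\psi(k))$.

Deleting the terms of index at most $j$ from $\bB$ shows that $b_j\le\psi(U+j)$. Drop the terms with $j<v$ from the second sum. The first line is then at most
\[
\sum_{k\ge0}(g_k-g_{k+U+v})\,\psi(k+U+v),
\]
since the coefficients are non-negative. This expression is non-decreasing in $v$. Hence
\begin{align}
I_W\le{}&\sum_{k\ge0}(g_k-g_{k+V})\,\psi(k+V)\nonumber\\
&-\sum_{1\le k<U}\log\big(1+g_k\psi(k)\big). \label{eq:key}
\end{align}
The coefficients $g_k-g_{k+V}$ add up to $G(V)$. Taking $U=1$ proves the first claim.

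For the second claim take $U=\lceil\theta X\rceil$. Then $W\le\theta U$ and $V\le2\theta X\le X/4$. Put $k_0=\lceil X\rceil-V+1$, so that $X/2\le k_0\le\lceil X\rceil$.

For $k<k_0$ we have $\psi(k+V)\le\psi(X)$. The coefficients with $k\ge k_0$ telescope, and by (\ref{eq:concave}) their sum is at most $Vg_{k_0}\le4\theta G(X)$. Also $G(V)-G(U)\le Wg_U\le\theta G(X)$. Therefore
\[
I_W\le G(U)\psi(X)-\!\!\sum_{1\le k<U}\!\!\log\big(1+g_k\psi(k)\big)+5\theta EG(X).
\]
Replacing $U$ by $X$ can only increase the right side, because $g_k\psi(X)\ge\log(1+g_k\psi(k))$ for $k<X$.
\end{IEEEproof}

The next lemma says that, once the taps are weak, $\Phi$ can grow only if $\psi$ grows. Since $\psi$ can grow by at most $E$ in all, different scales compete for the same energy.

\begin{lemma}
\label{lem:budget}
For $1\le X<X'$, we have $\Phi(X)/G(X)\le\psi(X)$ and
\[
\frac{\Phi(X')-\Phi(X)}{G(X')}\le\psi(X')-\psi(X)+\tfrac12E^2g_{\lceil X\rceil}.
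\]
\end{lemma}
\begin{IEEEproof}
The first bound is immediate. For the second, $\Phi(X')-\Phi(X)$ equals $G(X')(\psi(X')-\psi(X))$ plus
\[
\sum_{X\le k<X'}\big[g_k\psi(X)-\log(1+g_k\psi(k))\big].
\]
Here $\psi(k)\ge\psi(X)$, and $y-\log(1+y)\le y^2/2$ for $y\ge0$. So each summand is at most $\frac12E^2g_{\lceil X\rceil}\,g_k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
Suppose that some decoder has error probability at most $\epsilon$.

\textit{One scale:}
Let $2\Delta\le W\le A$. Disjoint windows of $W$ slots cover at least half of $\{1,\dots,A\}$. On one of them the average error probability is at most $2\epsilon$. An estimate is correct for fewer than $2\Delta$ values of $v$, so Fano's inequality gives
\begin{equation}
I_W\ge(1-2\epsilon)\log\frac W{2\Delta}-\log2 . \label{eq:fano}
\end{equation}
With $W=32\Delta$, Lemma~\ref{lem:info} and (\ref{eq:concave}) yield $\log2\le33EG(\Delta)$. This proves the first bound.

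\textit{Choice of scales:}
Assume $\delta\le1/20$. Let $n$ be a large constant that depends only on $\delta$. If $\log(A/\Delta)<n$, then $\Sigma\le n/G(\Delta)$ and the second bound is trivial.

Otherwise, choose $\xi_0\in[n,2n)$ and $J$ such that the numbers $\xi_j=(1+\delta)^j\xi_0$ end at $\xi_J=\log(A/\Delta)$. Put
\[
X_j=\Delta e^{\xi_j},\qquad G_j=G(X_j),\qquad\theta_j=e^{-\delta\xi_j}.
\]
We take $n$ so large that $\delta n\ge\log8$ and
\begin{equation}
\sum_j\theta_j\le\delta,\qquad\sum_j\xi_je^{-\xi_j}/\theta_j\le1 . \label{eq:small}
\end{equation}
Cutting the integral (\ref{eq:sigma}) at the points $X_j$ gives
\begin{equation}
\Sigma\le\frac{2n}{G(\Delta)}+\sum_{j<J}\frac{\delta\xi_j}{G_j}. \label{eq:riemann}
\end{equation}
Let $c_0=1-2\epsilon-3\delta$. Apply (\ref{eq:info}) and (\ref{eq:fano}) with $W=\lfloor\theta_j^2X_j\rfloor$. Since $\log(W/2\Delta)\ge(1-2\delta)\xi_j-\log4$, we get
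\begin{equation}
c_0\,\xi_j\le\Phi(X_j)+5\theta_jEG_j . \label{eq:scale}
\end{equation}

\textit{Scales with strong taps:}
Suppose that $Eg_{\lceil X_j\rceil}>\theta_j$. Then $G_j\ge X_jg_{\lceil X_j\rceil}>e^{\xi_j}\theta_j/E$. By (\ref{eq:small}), all such indices together contribute at most $\delta E$ to (\ref{eq:riemann}).

\textit{The remaining scales:}
Let $j_1<\dots<j_r$ be the other indices below $J$. Multiply (\ref{eq:scale}) at $j=j_t$ by $1/G_{j_t}-1/G_{j_{t+1}}$, with the convention $1/G_{j_{r+1}}=0$. This weight lies in $[0,1/G_{j_t}]$. Sum by parts, reading $\xi_{j_0}$ and $\Phi(X_{j_0})$ as zero:
\begin{align*}
c_0\sum_{t=1}^r\frac{\xi_{j_t}-\xi_{j_{t-1}}}{G_{j_t}}
&\le\sum_{t=1}^r\frac{\Phi(X_{j_t})-\Phi(X_{j_{t-1}})}{G_{j_t}}+5\delta E\\
&\le(1+6\delta)E .
\end{align*}
The last step uses Lemma~\ref{lem:budget}. The values of $\psi$ telescope to at most $E$, and the other terms add up to at most $\frac12E\sum_j\theta_j$.

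Finally, $\delta\xi_{j_t}\le(1+\delta)(\xi_{j_t}-\xi_{j_{t-1}})$. Substituting in (\ref{eq:riemann}), we obtain
\[
c_0\Sigma\le(1+9\delta)E+2n/G(\Delta).
\]
Hence $E\ge(1-2\epsilon-12\delta)\Sigma-2n/G(\Delta)$. Since $\delta$ can be arbitrarily small, the claim follows.
\end{IEEEproof}

\subsection{The Upper Bound}
For use in Section~\ref{sec:length}, we carry an integer parameter $M\ge\Delta$. Put $G_M(x)=G(\min\{x,M\})$. Define $\Sigma_M$ and $R_M$ by (\ref{eq:sigma}) and (\ref{eq:R}) with $G_M$ in place of $G$. As before, $1/G(\Delta)\le3\Sigma_M$ and $R_M\le4\Sigma_M$. We prove part (b) with $\Sigma_M$ and $R_M$; the theorem is the case $M\ge L$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
Assume $\delta\le1/20$. The letter $C$ denotes constants that depend only on $\delta$ and $\epsilon$.

\textit{Setup:}
Put $D_0=\Delta$ and $\gamma_i=G_M(\delta D_i)$. Let $D_{i+1}$ be the least integer $D\le A$ with $G_M(\delta D)\ge(1+\delta)\gamma_i$. When there is none, stop with $J=i$ and $D_{J+1}=A$. For $0\le i\le J$ we then have
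\begin{equation}
\gamma_i\ge(1+\delta)^i\,\delta\,G(\Delta),\qquad D_i\le CM . \label{eq:levels}
\end{equation}
Stage $i$ will reduce the uncertainty about $v$ from $D_{i+1}$ slots to $D_i$ slots.

Let $\Gamma=\lceil64/(\delta^3\epsilon)\rceil$, $K_i=\Gamma(i+1)^2$ and $\epsilon_i=2^{-i}\epsilon/8$. Call stage $i$ \emph{diverse} if $\gamma_i\ge\Gamma g_*$. Since $\gamma_0\ge g_*$, at most $1+\log\Gamma/\log(1+\delta)$ stages are not diverse. Let $\zeta$ be $\epsilon/12$ divided by this number. Set
\[
\beta_i=\begin{cases}(1-9\delta)\gamma_i&\text{if stage $i$ is diverse,}\\ \zeta g_0&\text{otherwise.}\end{cases}
\]
The threshold and the energy of stage $i$ are
\begin{align*}
y_i&=\frac1{1-\delta}\Big(\log\frac{2D_{i+1}}{\delta D_i\epsilon_i}+K_i\log\frac1\delta\Big),\\
E_i&=\Big(\sqrt{y_i}+\sqrt{\log(1/\epsilon_i)}\Big)^2\big/\beta_i .
\end{align*}

\textit{Codeword:}
Let $p_i=\min\{K_i,D_i\}$ and $n_i=\lfloor D_i/p_i\rfloor$, so that $D_i/2<n_ip_i\le D_i$. Train $i$ has $n_i$ impulses of amplitude $\sqrt{E_i/n_i}$, placed at the positions $t_i+jp_i$ for $0\le j<n_i$. The trains are sent in the order $J,\dots,0$, with
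\begin{equation}
t_J=0,\qquad t_i=t_{i+1}+3D_{i+1}+L . \label{eq:guard}
\end{equation}
All other symbols are zero, and $N=t_0+D_0$.

\textit{Decoder:}
For a candidate time $u$, fold a window of the output with period $p_i$:
\[
F_r(u)=\frac1{\sqrt{n_i}}\sum_{j=0}^{n_i-1}Y_{u+t_i+r+jp_i},\qquad 0\le r<p_i .
\]
Let $T_i(u)=\sum_r|F_r(u)|^2$.

Stage $i$ examines the grid points $u=1,\,1+\lceil\delta D_i\rceil,\dots$ in increasing order. For $i<J$ it examines only those with $u>\hat u_{i+1}-\lceil\delta D_i\rceil$. It stops at the first point $\hat u_i$ with $T_i(\hat u_i)\ge y_i$. The final estimate is $\hat v=\hat u_0$.

By (\ref{eq:guard}), each stage has stopped before the first window of the next stage begins. The last window ends by slot $\hat v+N-1$. So the decoder is sequential.

\textit{Error events:}
Fix $v$, and let $u_i^*$ be the largest grid point of stage $i$ that does not exceed $v$. By (\ref{eq:guard}), a window with $v-2D_{i+1}<u\le v$ contains no response to any train other than train $i$. If also $u\le v-D_i$, it contains only noise.

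At $u=u_i^*$, tap $k$ contributes $\sqrt{E_i}\,w_kh_k$ to the sum $F_r$ with $r\equiv v-u_i^*+k\pmod{p_i}$, where
\[
w_k=\Big(1-\frac1{n_i}\Big\lfloor\frac{v-u_i^*+k}{p_i}\Big\rfloor\Big)_+ .
\]
So the signal part of the vector $(F_r)$ has squared norm $E_iS_i$, where
\[
S_i=\sum_{r=0}^{p_i-1}\Big|\sum_{k\equiv r\ (\mathrm{mod}\ p_i)}w_kh_k\Big|^2 .
\]
Consider the following events.
\begin{itemize}
\item $\mathcal E_1$ (false alarm): for some $i$, $T_i(u)\ge y_i$ at a grid point $u\in(v-2D_{i+1},\,v-D_i]$.
\item $\mathcal E_2$ (fade): $S_i<\beta_i$ for some $i$.
\item $\mathcal E_3$ (miss): $S_i\ge\beta_i$ but $T_i(u_i^*)<y_i$ for some $i$.
\end{itemize}
If none occurs, then $\hat u_i\in(v-D_i,v]$ for all $i$, by downward induction. Indeed, the candidates of stage $i$ all exceed $v-2D_{i+1}$, and they include $u_i^*$. The case $i=0$ gives $|\hat v-v|<\Delta$.

\textit{Performance evaluation:}
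On a window of pure noise, $T_i$ is a sum of $p_i$ independent unit exponentials. Chernoff's bound gives $\Pb(T_i\ge y_i)\le\delta^{-K_i}e^{-(1-\delta)y_i}$. At most $2D_{i+1}/(\delta D_i)$ grid points are involved. Hence $\Pb(\mathcal E_1)\le\sum_i\epsilon_i\le\epsilon/4$.

For a miss, the real part of the noise in the direction of the signal must be below $-\sqrt{\log(1/\epsilon_i)}$. Given the taps, this variable is $\mathcal N(0,1/2)$. Hence $\Pb(\mathcal E_3)\le\epsilon/4$.

We turn to $\mathcal E_2$. Since $v-u_i^*<\delta D_i$, we have $w_k\ge1-4\delta$ for $k<\delta D_i$. Therefore
\[
\mu:=\Ex S_i=\sum_kw_k^2g_k\ge(1-4\delta)^2\gamma_i .
\]
In the line-of-sight case, condition on $h_0$. In either case the inner sums in $S_i$ are independent complex Gaussians, with means $a_r$ and variances $\sigma_r^2$.

We claim that $\sigma_r^2\le g_*+\mu/K_i$. The first fading term of a residue class is at most $g_*$. If $p_i<K_i$, then $n_i=1$ and the class has no other non-zero term. If $p_i=K_i$, each later term is at most the average of the $K_i$ values of $w_k^2g_k$ that end with it, because this sequence is non-increasing. These averages add up to at most $\mu/K_i$, which proves the claim.

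It follows that
\[
\operatorname{Var}S_i=\sum_r\big(\sigma_r^4+2|a_r|^2\sigma_r^2\big)\le2\mu\,(g_*+\mu/K_i).
\]
For a diverse stage, $\beta_i\le(1-\delta)\mu$. Chebyshev's inequality then gives
\[
\Pb(S_i<\beta_i)\le\frac4{\delta^2}\Big(\frac{g_*}{\gamma_i}+\frac1{K_i}\Big).
\]
Over the diverse stages, $\sum g_*/\gamma_i\le2/(\delta\Gamma)$ and $\sum1/K_i\le2/\Gamma$. So these stages contribute at most $\epsilon/4$.

For any other stage, keep only the residue class of the first tap, and note that $w_0^2\ge1/2$ and $\zeta\le1/8$. In the Rayleigh case its sum is a centered Gaussian of variance at least $g_0/2$. Its squared modulus is below $\zeta g_0$ with probability at most $2\zeta$.

In the line-of-sight case the sum has a mean $a$ with $|a|^2\ge g_0/2$. The disc $|z|^2<\zeta g_0$ lies at distance at least $|a|/2$ from $a$. If the variance $\sigma^2$ is zero, the disc has probability zero. Otherwise the density on it is at most
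\[
\frac{e^{-|a|^2/(4\sigma^2)}}{\pi\sigma^2}\le\frac4{\pi e|a|^2},
\]
and the disc has probability at most $3\zeta$.

By the choice of $\zeta$, the stages that are not diverse also contribute at most $\epsilon/4$. The total error probability is thus at most $\epsilon$.

\textit{Energy:}
Let $\lambda_i$ be the integral of $dx/x$ over $D_i\le x\le D_{i+1}-1$, or zero if this range is empty. Then $\log(D_{i+1}/D_i)\le\lambda_i+\log2$, and
\[
\beta_iE_i\le\frac{1+\delta}{1-\delta}\,\lambda_i+C(i+1)^2 .
\]
On the range that defines $\lambda_i$, we have $G_M(\delta x)\le(1+\delta)\gamma_i$. Substituting $x$ for $\delta x$ shows, for $q=1,2$, that
\begin{equation}
\sum_i\frac{\lambda_i}{\gamma_i^q}\le(1+\delta)^q\Big(\int_\Delta^A\frac{dx}{x\,G_M(x)^q}+\frac{\log(1/\delta)}{\gamma_0^q}\Big). \label{eq:sum}
\end{equation}
Every stage has $1/\beta_i\le C/\gamma_i$. So, by (\ref{eq:levels}), the terms $C(i+1)^2/\beta_i$ add up to at most $C/G(\Delta)$.

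For the diverse stages use (\ref{eq:sum}) with $q=1$. The other stages have $1/\beta_i\le Cg_*/\gamma_i^2$, and for them we use $q=2$ and $g_*\le\gamma_0$. Altogether,
\[
\sum_iE_i\le(1+30\delta)\,\Sigma_M+CR_M .
\]
Since $\delta$ can be arbitrarily small, the claim follows.
\end{IEEEproof}

\section{Trade-off between Length and Energy}
\label{sec:length}
We now restrict the length $N$. Let $\hat s(f)=\sum_ns_ne^{-2\pi\mathrm ifn}$, and define the spectral peak of a word by
\[
\rho=\max_f|\hat s(f)|^2/E .
\]
By the Cauchy--Schwarz inequality, $\rho$ is at most the number of non-zero symbols. In particular $\rho\le N$. The next lemma, in the spirit of the fourth-moment bounds of \cite{TT,MG}, shows that a word with small $\rho$ cannot make use of late echoes.

\begin{lemma}
\label{lem:trunc}
Let $M\ge1$ be an integer. For every $v$, deleting the taps $k\ge M$ changes the law of the output by at most $\frac E2\sqrt{\rho/M}$ in total variation.
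\end{lemma}
\begin{IEEEproof}
Condition on the other taps. The deleted taps add a centered Gaussian vector with covariance $\bB=\sum_{k\ge M}g_k\bx_{v+k}\bx_{v+k}^*$. We have $\tr\bB\le E$. By Parseval's identity and (\ref{eq:concave}), $\|\bB\|\le g_M\rho E\le\rho E/M$. The divergence between the two conditional laws is
\[
\tr\bB-\log\det(\bI+\bB)\le\tfrac12\tr\bB^2\le\rho E^2/(2M).
\]
Pinsker's inequality completes the proof.
\end{IEEEproof}

\begin{theorem}
\label{thm:length}
Consider any channel of Section~\ref{sec:setup}, and let $A\ge32\Delta$, $0<\epsilon\le1/8$ and $\delta>0$.

(a) Suppose that a word of energy $E$ and spectral peak $\rho$ has error probability at most $\epsilon$. Then, for every integer $M\ge\max\{\Delta,\rho E^2/\epsilon^2\}$,
\[
E\ge(1-4\epsilon-\delta)\,\Sigma_M-C_\delta/G(\Delta).
\]

(b) For every integer $M\ge\Delta$, some word and sequential decoder have error probability at most $\epsilon$, with
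\[
E\le(1+\delta)\Sigma_M+C_{\delta,\epsilon}R_M,\qquad N\le C_{\delta,\epsilon}\,M\,\Sigma_M^3 .
\]
\end{theorem}
\begin{IEEEproof}
(a) Delete the taps $k\ge M$. By Lemma~\ref{lem:trunc}, the error probability stays below $2\epsilon$. The new profile is non-increasing, and its cumulative power is $G_M$. Apply Theorem~\ref{thm:main}(a).

(b) Take the trains constructed above, with parameter $M$ and error probability $\epsilon/2$. Their energy satisfies the stated bound, and so $E\le C\Sigma_M$. By (\ref{eq:levels}), they have $n\le C(J+1)M$ non-zero symbols. Neither $E$ nor $n$ depends on the gaps between the trains.

Put $L'=\max\{M,2,\lceil nE^2/\epsilon^2\rceil\}$, and use $L'$ in place of $L$ in (\ref{eq:guard}). If the taps $k\ge L'$ are deleted, $G_M$ and $g_*$ do not change, so the error probability is at most $\epsilon/2$. Restoring these taps adds at most $\epsilon/2$, by Lemma~\ref{lem:trunc}.

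The length is at most $C(J+1)^2M(1+E^2)$. By (\ref{eq:levels}) and $\gamma_J\le1$, we have $(J+1)^2\le C/G(\Delta)\le C\Sigma_M$. Since $\Sigma_M\ge1/3$, the bound on $N$ follows.
\end{IEEEproof}

The two bounds meet when the length and the delays are measured as powers of $A$.

\begin{corollary}
\label{cor:length}
Let $\Delta=1$. Consider line-of-sight channels, indexed by $A$, with $g_0$ bounded away from zero and $g_1\to0$. Suppose that $G(A^\tau)\to m(\tau)$ for every $0<\tau<1$. Let $\nu\in(0,1)$ be a continuity point of $m$. Then the energy threshold for words of length at most $A^\nu$ is
\begin{equation}
\log A\,\left(\int_0^\nu\frac{d\tau}{m(\tau)}+\frac{1-\nu}{m(\nu)}\right). \label{eq:tradeoff}
\end{equation}
\end{corollary}
\begin{IEEEproof}
Let $M=A^{\nu+o(1)}$. By monotonicity and continuity at $\nu$, $G(M)\to m(\nu)$. Substitute $x=A^\tau$ in $\Sigma_M$. Bounded convergence shows that $\Sigma_M$ is asymptotic to (\ref{eq:tradeoff}). Also $R_M=O(1+g_1\log A)=o(\log A)$.

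For the lower bound we may assume that $E=O(\log A)$, and we apply Theorem~\ref{thm:length}(a) with $M=\lceil A^\nu\log^3A\rceil$. For the upper bound, apply part (b) with $M=\lfloor A^\nu/\log^4A\rfloor$. In both cases let $\delta$ and $\epsilon$ tend to zero slowly.
\end{IEEEproof}

\begin{remarks}
\end{remarks}
\begin{enumerate}
\item On the AWGN channel $m\equiv1$, and (\ref{eq:tradeoff}) does not depend on $\nu$. This agrees with the observation in \cite{SJR} that only the energy matters.
\item For the channel of (\ref{eq:rician}) with $L=\lfloor A^\lambda\rfloor$, $0<\lambda<1$, the threshold is $\kappa^{-1}\log A$ when $\nu<\lambda$. It drops to $(1-\lambda+\lambda/\kappa)\log A$ when $\nu>\lambda$. Words of bounded length are therefore strictly suboptimal on this channel.
\item Length alone does not help. On the same channel, Theorem~\ref{thm:length}(a) shows that words with bounded $\rho$ need energy $(1-o(1))\kappa^{-1}\log A$ for vanishing error, however long they are. This includes the Golay complementary sequences, which have $\rho\le2$.
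\end{enumerate}

\section{Conclusion}
For static multipath channels with independent Rayleigh taps, an optional line of sight and a non-increasing profile, the minimum sync word energy is $\int_\Delta^Adx/(xG(x))$, up to factors that depend only on the error probability. The integral is the exact threshold when $R=o(\Sigma)$. Under the assumptions of Corollary~\ref{cor:length}, a limit $N$ on the length replaces $G(x)$ by $G(\min\{x,N\})$.

We have not determined the leading constant when $R$ is comparable to $\Sigma$. Profiles that rise before they fall, taps that vary during the frame, and peak power constraints also remain to be treated.

\end{document}
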